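# Exact Criticality of Neural Network Effective Theories at Finite Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Perturbation theory indicates that one condition makes all connected correlators of a deep random network scale as powers of the depth, provided the depth is much smaller than the width. We prove a nonperturbative version of this statement for bounded activation functions. At every finite width there is exactly one such tuning, and at it the coincident-input correlators of all orders decay as the inverse square root of the depth. For tanh networks of any width, and for sigmoid networks of large width, we also determine the leading asymptotics at arbitrary inputs. All input dependence is carried by a single random field with values ±1.

---

***Introduction*** — A neural network begins training as a random function, and the statistics of that function decide whether a signal can cross many layers. At infinite width these statistics are Gaussian. The weight and bias variances can then be tuned to a critical point, where the covariance changes as a power of the depth $\ell$ rather than exponentially [1]. At finite width $n$ the network is an interacting field theory, whose connected correlators have been studied as expansions in $1/n$ [2,3].

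Banta, Cai, Craig and Zhang [4] found that a single condition tunes this whole tower of correlators at once. Their argument works at leading order in $1/n$ and applies for $\ell\ll n$. It has since been extended to statistics of the neural tangent kernel [5]. Other work gives non-Gaussian approximations at fixed depth [6], or joint depth and width limits for shaped and ReLU activations [7]. These results leave open whether two hyperparameters can make infinitely many correlators critical when the width is fixed and the depth is unbounded.

In this letter we show that they can when the activation is bounded. We make no expansion in $1/n$. The condition we obtain is necessary as well as sufficient, and we determine the exponent and the amplitudes.

The location of the critical point is not new. It is where the Lyapunov exponent of a Gaussian matrix product [8] vanishes, and it has been proposed as an initialization that preserves typical norms [9,10]. Avelin [11] studies absorption and stationary laws for the same single-input tanh process, and we claim no novelty for the off-critical behavior. Inverse square root decay at threshold is known for the scalar Verhulst diffusion [12]. Local limit theorems and local contraction are known for critical affine recursions [13]. To our knowledge, the critical asymptotics of the network correlators, and their structure at distinct inputs, are new. Complete proofs are in the Supplemental Material.

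***Networks and correlators*** — Consider a multilayer perceptron of constant width $n\ge1$,

$$
\phi^{(1)}(x)=W^{(1)}x+b^{(1)},\qquad \phi^{(\ell)}(x)=W^{(\ell)}h_\ell(x)+b^{(\ell)},\qquad h_\ell(x)=\sigma\big(\phi^{(\ell-1)}(x)\big).
$$

The weights and biases are independent centered Gaussians with variances $C_W/n$ and $C_b$, where $C_W>0$. In the first layer the weight variance is $C_W/n_0$. Inputs $x\in\mathbb R^{n_0}$ are always nonzero.

Given the earlier layers, the neurons of layer $\ell$ are independent Gaussian fields with covariance

$$
\mathcal G^{(\ell)}(x,x')=C_b+\frac{C_W}{n}\,h_\ell(x)\cdot h_\ell(x').
$$

For $\ell=1$, replace $h_\ell(x)$ by $x$ and $n$ by $n_0$. It follows [3,6] that odd correlators vanish and that

$$
\big\langle\phi^{(\ell)}_{i_1}(x_1)\cdots\phi^{(\ell)}_{i_{2k}}(x_{2k})\big\rangle_{\rm c}
=\delta_{i_1i_2}\cdots\delta_{i_{2k-1}i_{2k}}\,n^{1-k}\,V^{(\ell)}_{2k}(x_1,\dots,x_{2k})+\text{other pairings},
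$$

where, with $\kappa$ denoting the joint cumulant,

$$
V^{(\ell)}_{2k}=n^{k-1}\,\kappa\big(\mathcal G^{(\ell)}(x_1,x_2),\dots,\mathcal G^{(\ell)}(x_{2k-1},x_{2k})\big). \tag{1}
$$

This is the normalization of Ref. [4], with $V_2^{(\ell)}=\mathbb E\,\mathcal G^{(\ell)}$.

We use two classes of activations.

- A measurable $\sigma$ is *admissible* if it is bounded, $\sigma(0)=0$, and $e^{-B|u|}\le\sigma(u)/u\le e^{B|u|}$ for some $B$ and all $u\neq0$. This includes every bounded, increasing $C^2$ function with $\sigma(0)=0$ and $\sigma'(0)=1$.
- A *sigmoid* is a smooth, odd, bounded $\sigma$ with $\sigma'>0$, $\sigma'(0)=1$ and $a\equiv-\sigma'''(0)>0$, such that $-Bu\le(\log\sigma')'(u)\le0$ for $u\ge0$. Examples are tanh, arctan and the normalized error function. Sigmoids are admissible.

***One condition at every width*** — For a single input, $G_\ell=\mathcal G^{(\ell)}(x,x)$ is a Markov chain. Its transition operator $P$ is the exact renormalization group (RG) step. When $C_b=0$, one step takes $G$ to

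$$
G_+=G\,A\,e^{-D},\qquad A=\frac{C_W}{n}|z|^2,\qquad D=\log\frac{|\phi|^2}{|\sigma(\phi)|^2},\qquad \phi=\sqrt G\,z, \tag{2}
$$

where $z$ is a standard Gaussian vector in $\mathbb R^n$. Write $\omega(G)=\mathbb E D$ for the mean effect of the nonlinearity. With $\psi$ the digamma function, $\mathbb E\log A$ vanishes exactly when $C_W$ equals

$$
C_{\rm c}=\frac n2\,e^{-\psi(n/2)}=1+\frac1n+O(n^{-2}). \tag{3}
$$

**Theorem 1.** *Let $\sigma$ be admissible, and fix $n\ge1$ and $k\ge1$. As $\ell\to\infty$:*

*(a) If $C_b=0$ and $C_W<C_{\rm c}$, then $V^{(\ell)}_{2k}$ tends to zero exponentially fast at all inputs.*

*(b) If $C_b=0$ and $C_W=C_{\rm c}$, then $V^{(\ell)}_{2k}=O(\ell^{-1/2})$ at all inputs, and*

$$
\sqrt\ell\;V^{(\ell)}_{2k}(x,\dots,x)\ \longrightarrow\ \mathcal A_k\equiv n^{k-1}\sqrt{\frac{\psi'(n/2)}{2\pi}}\;\nu(G^k)\in(0,\infty). \tag{4}
$$

*Here $\nu$ is the invariant measure of $P$, normalized by $\nu(\omega)=1$, and $\nu(f)$ denotes the integral of $f$. In particular $\mathcal A_k$ does not depend on $x$.*

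*(c) If $C_b>0$ or $C_W>C_{\rm c}$, then $V^{(\ell)}_{2k}(x,\dots,x)$ converges exponentially fast to a constant.*

Thus the coincident-input correlator of any one order is a power law if and only if those of all orders are, and this happens only at $(C_W,C_b)=(C_{\rm c},0)$.

The mechanism is as follows. At criticality, $\log G_\ell$ is a driftless random walk while $G_\ell$ is small, and it is bounded above because $\sigma$ is bounded. At depth $\ell$, a fraction of order $\ell^{-1/2}$ of the networks lies near this upper wall. These networks dominate every moment, so all orders share one exponent.

For these activations the perturbative condition of Ref. [4] gives $(C_W,C_b)=(1,0)$. Since $C_{\rm c}>1$ by Jensen's inequality, that tuning falls under case (a). If $|\sigma(u)|\le|u|$, then $G_+\le GA$, and all correlators at $C_W=1$ are $O\big((\mathbb E\sqrt A)^\ell\big)$, with $\mathbb E\sqrt A=1-\frac1{4n}+O(n^{-2})$. This is consistent with the restriction $\ell\ll n$ in Ref. [4].

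Boundedness cannot simply be dropped. For ReLU with $C_b=0$ one has $\mathbb E G_\ell^k=G_1^k\,m_k^{\ell-1}$ with $m_2>m_1^2$ (see, e.g., Ref. [14]). Hence either $V_2$ or $V_4$ is exponential, whatever the value of $C_W$.

***Infrared structure at distinct inputs*** — The single-input chain does not determine correlators between different inputs. For these we need to know how the inputs are related in the rare networks that dominate the average.

**Theorem 2.** *Let $\sigma=\tanh$ and $n\ge1$, or let $\sigma$ be any sigmoid and $n\ge n_\sigma$, where $n_\sigma$ depends only on $\sigma$. Set $(C_W,C_b)=(C_{\rm c},0)$ and fix a reference input $x_*$. For every input $x$ there is a random sign $\epsilon(x)\in\{\pm1\}$ such that*

$$
\frac{|h_\ell(x)-\epsilon(x)\,h_\ell(x_*)|}{|h_\ell(x_*)|}\longrightarrow0\quad\text{almost surely}. \tag{5}
$$

*For every $k\ge1$ and all inputs,*

$$
\sqrt\ell\;V^{(\ell)}_{2k}(x_1,\dots,x_{2k})\ \longrightarrow\ \mathcal A_k\,S,\qquad S=\mathbb E\big[\epsilon(x_1)\cdots\epsilon(x_{2k})\big]. \tag{6}
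$$

*The factor $S$ equals $1$ if every input occurs an even number of times, and tends to $1$ as the inputs approach a common nonzero point. If $n_0\ge2k$, then $S\neq0$ for Lebesgue-almost every choice of inputs. Finally, at fixed $k$ and large $n$,*

$$
\mathcal A_k=\frac{(k-1)!}{a^k\sqrt{\pi n}}\,\big(1+O(1/n)\big). \tag{7}
$$

Some inputs must have $S=0$. If one input is orthogonal to all the others, the correlator vanishes identically, because $\sigma$ is odd.

Eq. (6) shows that the leading amplitude does not depend on how the inputs are paired in Eq. (1). It also shows that the dependence on the inputs is that of a field of Ising spins. For tanh, $a=2$.

The difficulty in proving Theorem 2 is that the relative distance between two signals is marginal: its logarithm has no drift in the linear regime, where the network spends almost all of its layers. Contraction must come from the rare visits to the wall, where the nonlinearity can also push signals apart. We construct a function that the linear layers preserve exactly on average. After a correction depending on $G$, the nonlinear layers decrease it.

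***Summary and outlook*** — For bounded activations, one condition governs connected correlators of all orders at every finite width. The condition is Eq. (3) together with zero bias, and the common exponent is $1/2$. Under the hypotheses of Theorem 2, the leading behavior at all inputs is given by Eq. (6).

Several questions remain. For admissible activations and widths outside Theorem 2, we have only the upper bound of Theorem 1(b) at distinct inputs. We make no claim about distinct inputs in case (c), where a separate transition to chaos is expected [10]. Our limits are taken at fixed width and are not uniform in $n$. Finally, Eq. (5) shows that power-law correlators can coexist with a loss of nearly all information about the input. It would be useful to know the depth at which this loss sets in.

---

## Supplemental Material

### The exact RG step

Below, $K$ and $c$ are positive constants that may change from line to line. They never depend on the depth or on the current state. The chain $G_\ell$ lives in $(0,\bar g]$, where $\bar g$ is at least $C_b+C_W\sup\sigma^2$ and at least the starting value. We write $PG^s$ for $\mathbb E\,G_+^s$.

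Comparing Gaussian densities gives

$$
P(G,\cdot)\ge(g/\bar g)^{n/2}\,P(g,\cdot)\qquad\text{for } g\le G\le\bar g. \tag{A.1}
$$

All the measures $P(G,\cdot)$ have the same null sets. If $C_b=0$, they give positive mass to every interval $(0,g)$.

Let $C_b=0$, and put $\Lambda(s)=\log\mathbb EA^s$. Then $\Lambda'(0)=\log(C_W/C_{\rm c})$ and $\Lambda''(0)=v\equiv\psi'(n/2)$. Admissibility gives $|D|\le2B\sqrt G\,|z|$. Hence $|\omega|\le K\sqrt G$, and uniformly for $0<|s|\le\frac14$,

$$
PG^s=e^{\Lambda(s)}G^s-s\,\omega_s(G),\qquad |\omega_s(G)|\le KG^{s+1/2}. \tag{A.2}
$$

Here $\omega_s=s^{-1}G^s\,\mathbb E[A^s(1-e^{-sD})]$, which tends to $\omega$ pointwise as $s\to0$.

The matrix $\mathcal G^{(\ell)}(x_\alpha,x_\beta)$ is bounded and positive semidefinite. So every nonempty product of at most $k$ of its entries is bounded in absolute value by $K\Gamma_\ell$, where $\Gamma_\ell=\sum_\alpha\mathcal G^{(\ell)}(x_\alpha,x_\alpha)$. Expanding the cumulant in moments,

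$$
n^{1-k}V_{2k}^{(\ell)}=\mathbb E\,\Pi_\ell+O\big((\mathbb E\Gamma_\ell)^2\big),\qquad \Pi_\ell=\prod_{i=1}^k\mathcal G^{(\ell)}(x_{2i-1},x_{2i}),\qquad |\Pi_\ell|\le K\Gamma_\ell. \tag{A.3}
$$

### Away from criticality

*Proof of Theorem 1(a).* Choose $s\in(0,\frac14]$ with $\Lambda(s)<0$. By Eq. (A.2), there are $g>0$ and $\rho<1$ with $PG^s\le\rho G^s$ for $G<g$. Let $f=\min(G,g)^s$. From $[g,\bar g]$ the chain jumps below $g/2$ with probability bounded below, by Eq. (A.1). Hence $Pf\le\rho' f$ everywhere, for some $\rho'<1$. Since $G\le Kf$, Eq. (A.3) gives the claim. ∎

*Proof of Theorem 1(c).* We use Harris' theorem in the following form [15]. Suppose $f\ge0$ satisfies $Pf\le\rho f+K$ with $\rho<1$, and on each sublevel set of $f$ the measures $P(G,\cdot)$ dominate a common nonzero measure. Then expectations of bounded functions converge exponentially fast.

If $C_b>0$, the chain stays in $[C_b,\bar g]$, and we take $f=1$. If $C_b=0$ and $C_W>C_{\rm c}$, take $f=G^{-s}$ with $s\in(0,\frac14]$ and $\Lambda(-s)<0$. Eq. (A.2) gives the drift inequality. In both cases Eq. (A.1) gives the domination. All moments of $G_\ell$, and hence all cumulants, converge exponentially fast. ∎

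### One input at criticality

From now on $(C_W,C_b)=(C_{\rm c},0)$. In this section we prove Theorem 1(b), indexing the chain from $0$.

*Regeneration.* Since $\Lambda(\frac14)>0$, Eq. (A.2) lets us fix $g_0>0$ so small that

$$
PG^{1/4}-G^{1/4}\ge cG^{1/4}\ge|\omega(G)|\qquad\text{for }G<g_0, \tag{A.4}
$$

and so small that $\mu=P(g_0,\cdot)$ gives positive mass to $I=[g_0,\bar g]$. On $I$ we have $P(G,\cdot)\ge\delta\mu$, with $\delta=\frac12(g_0/\bar g)^{n/2}$.

We use the standard splitting construction [16]. From a point of $I$, with probability $\delta$ the next state is drawn from $\mu$, and we call the time of that state a regeneration. Otherwise it is drawn from $(P-\delta\mu)/(1-\delta)$. Let $\tau\ge1$ be the first regeneration. On $\{\tau<\infty\}$, the state $G_\tau$ has law $\mu$ and is independent of $\tau$ and of the past.

The expected number of visits to $I$ before $\tau$ is at most $1/\delta$. By Eq. (A.4), $PG^{1/4}-G^{1/4}\ge cG^{1/4}-K\mathbf 1_I$ everywhere. Summing this up to time $\tau$, and using that $G$ is bounded, gives

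$$
\sup_g\ \mathbb E_g\sum_{j<\tau}G_j^{1/4}<\infty. \tag{A.5}
$$

*The tail of $\tau$.* For small $s>0$ set $t=e^{-\Lambda(s)}<1$, so that $1-t\sim vs^2/2$. Multiply Eq. (A.2) at time $j$ by $t^{j+1}$ and sum over $j<\tau$. With the convention $t^\infty=0$, we obtain

$$
\mathbb E_g[t^\tau]\;\mu(G^s)=g^s-s\,\mathbb E_g\sum_{j<\tau}t^{j+1}\omega_s(G_j).
$$

Let $s\to0$. By Eq. (A.5) and dominated convergence, $\tau<\infty$ almost surely, and

$$
\frac{1-\mathbb E_g t^\tau}{s}\longrightarrow H_g\equiv\mu(\log G)-\log g+\mathbb E_g\sum_{j<\tau}\omega(G_j).
$$

The same computation applies to the chain started from $\mu$. It gives $H_\mu=\nu_0(\omega)$, where

$$
\nu_0(f)=\mathbb E_\mu\sum_{j<\tau}f(G_j)
$$

is the invariant measure, unique up to a scalar [16]. By Eq. (A.5), $\nu_0(G^{1/4})<\infty$.

Karamata's theorem [17] says that if $q_\ell\ge0$ is monotone and $\sqrt{1-t}\sum_\ell q_\ell t^\ell\to C$ as $t\uparrow1$, then $\sqrt\ell\,q_\ell\to C/\sqrt\pi$. Since $\sum_\ell t^\ell\,\mathbb P(\tau>\ell)=(1-\mathbb Et^\tau)/(1-t)$, for either starting law we find

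$$
\sqrt\ell\;\mathbb P(\tau>\ell)\longrightarrow H\sqrt{2/(\pi v)}. \tag{A.6}
$$

*Positivity of $H_\mu$.* Let $f=\log G-G^{1/4}$ and $\tilde f=\min(f,\min_I f)$. We have $P\log G=\log G-\omega$. So Eq. (A.4) gives $Pf\le f$ on $(0,g_0)$, and therefore $P\tilde f\le\tilde f$ there. On $I$ we have $P\tilde f<\tilde f$, because $f\to-\infty$ at $0$ and the chain can jump arbitrarily close to $0$.

The function $\varphi=\tilde f-\log G$ is $O(G^{1/4})$, hence $\nu_0$-integrable. Also $\tilde f-P\tilde f=\omega+\varphi-P\varphi$. By invariance,

$$
H_\mu=\nu_0(\omega)=\nu_0(\tilde f-P\tilde f)>0 .
$$

We may therefore set $\nu=\nu_0/H_\mu$.

*Local asymptotics.* Let $u_\ell$ be the probability of a regeneration at time $\ell$ when starting from $\mu$, with $u_0=1$. The law of $\tau$ has span one, since $\mathbb P_\mu(\tau=1)=\delta\mu(I)>0$.

The strong renewal theorem of Caravenna and Doney [18] says that for a law on the positive integers with span one and tail $\sim C\ell^{-1/2}$, where $C>0$, one has $u_\ell\sim1/(\pi C\sqrt\ell)$ with no further assumption. Thus

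$$
\sqrt\ell\,u_\ell\longrightarrow H_\mu^{-1}\sqrt{v/(2\pi)}. \tag{A.7}
$$

Call a nonnegative sequence $\beta$ *light* if $\sum_{j>\ell}\beta_j=O(\ell^{-1/2})$ and $\beta_\ell=o(\ell^{-1/2})$. If $\beta$ is light and a sequence $u$ satisfies $\sqrt\ell\,u_\ell\to C$, then

$$
\sqrt\ell\,\sum_{j\le\ell}u_{\ell-j}\beta_j\longrightarrow C\sum_j\beta_j. \tag{A.8}
$$

Indeed, the terms $j\le\ell/2$ give the stated limit by dominated convergence. For fixed $J$, the terms $\ell/2<j\le\ell-J$ contribute $O(J^{-1/2})$, and the last $J$ terms contribute $o(1)$.

By Eq. (A.6), the sequence $\pi_j=\mathbb P(\tau=j)$ is light for either starting law. So is $\beta_j=\mathbb E[G_j^k;\tau>j]$. Its tail sum is at most $K\,\mathbb P(\tau>\ell)$, by Eq. (A.5) and the Markov property. For the second condition, fix $\eta>0$. From any state $G\ge\eta$ the chain regenerates within two steps with probability bounded below. Therefore

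$$
\beta_j\le\eta^k\,\mathbb P(\tau>j)+K_\eta\,\mathbb P(j<\tau\le j+2),
$$

and letting $j\to\infty$ and then $\eta\to0$ gives $\beta_j=o(j^{-1/2})$.

Now decompose according to the first and last regenerations. With superscripts showing the starting law and $*$ denoting convolution,

$$
\mathbb E_gG_\ell^k=\beta^g_\ell+(\pi^g*u*\beta^\mu)_\ell .
$$

Applying Eq. (A.8) twice gives, for every starting point $g$,

$$
\sqrt\ell\;\mathbb E_gG_\ell^k\longrightarrow\sqrt{v/(2\pi)}\;\nu(G^k). \tag{A.9}
$$

Together with Eq. (A.3), this proves Theorem 1(b). ∎

We record one more consequence. Each regeneration follows a visit to $I$. By Eq. (A.6), the first $N$ regenerations all occur by time $\ell$ except with probability at most $KN(N/\ell)^{1/2}$. Hence

$$
\sum_jG_j=\infty\ \text{ almost surely},\qquad \mathbb P\Big(\sum_{j<\ell}G_j\le K\log^2\ell\Big)\to0\ \text{ for every }K. \tag{A.10}
$$

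### Contraction of nearby inputs

For the rest of the paper $\sigma$ is a sigmoid and $\ell\ge2$, so that $G\le C_{\rm c}\sup\sigma^2$. Let $\mathcal F_\ell$ be generated by the weights of the layers before $\ell$. A subscript $+$ denotes the value at the next layer, and $\circ$ denotes the entrywise product.

The definition of a sigmoid gives

$$
e^{-Bu^2/2}\le\sigma'(u)\le\sigma(u)/u\le1,\qquad 1-\sigma(u)^2/u^2\ge c\min(u^2,1).
$$

The ratio $|\sigma(\phi)|^2/|\phi|^2$ is a weighted mean of the numbers $\sigma(\phi_i)^2/\phi_i^2$. Using $-\log t\ge1-t$ and the concavity of the logarithm,

$$
\mathbb E\sum_i\frac{z_i^2}{|z|^2}\Big(1-\frac{\sigma(\phi_i)^2}{\phi_i^2}\Big)\ \le\ \omega(G)\ \le\ \bar\omega(G)\equiv\mathbb E\sum_i\frac{z_i^2}{|z|^2}\log\frac{\phi_i^2}{\sigma(\phi_i)^2}. \tag{A.11}
$$

In particular, $cG\le\omega(G)\le KG$.

Let $z,y$ be standard Gaussian vectors whose coordinate pairs $(z_i,y_i)$ are independent with correlation $\cos\theta$. Define

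$$
D_q(y)=\log\frac{|y|^2}{|q\circ y|^2},\qquad \hat\omega(G,\theta)=\mathbb E\,D_{\sigma'(\sqrt G z)}(y).
$$

We will prove Eqs. (5) and (6) under the following *contraction condition*: there is a polynomial $\Psi$ with $\Psi(0)=0$ such that, for all $G$ in the above range and all $\theta\in[0,\pi]$,

$$
\omega(G)-\hat\omega(G,\theta)+P\Psi(G)-\Psi(G)\le-cG. \tag{A.12}
$$

The last two sections verify it in the cases of Theorem 2.

As in Ref. [19], we use a small power of a distance, multiplied by an angular correction. For vectors $h,w$ at angle $\theta$ and $0<s<1$, let

$$
F(h,w)=\Big(\frac{|w|}{|h|}\Big)^s\cos\!\big(s(\theta-\tfrac\pi2)\big)=\cos\frac{\pi s}{2}\ \mathbb E\Big|\frac{\xi\cdot w}{\xi\cdot h}\Big|^s ,
$$

where $\xi$ is a standard Gaussian vector. To see the second equality, put $\zeta=e^{i\theta}|w|/|h|$. The ratio $\xi\cdot w/\xi\cdot h$ is Cauchy with center $\operatorname{Re}\zeta$ and scale $\operatorname{Im}\zeta$, and the Poisson integral of $|u|^s$ is $\operatorname{Re}(-i\zeta)^s/\cos(\pi s/2)$.

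Let $W$ be a matrix of independent, identically distributed centered Gaussians. Since $W^{\mathsf T}\xi$ is isotropic, the second expression shows that

$$
\mathbb E\,F(Wh,Ww)=F(h,w). \tag{A.13}
$$

**Lemma 1.** *Let $h,w\neq0$. Let $z,y$ be $Wh,Ww$ rescaled to unit variance, and put $Q=1+|z|^2+|y|^2$. Suppose random $p,q\in(0,1]^n$ and $\Xi\in\mathbb R$ satisfy $|\log p_i|,|\log q_i|,|\Xi|\le\gamma Q$, for a constant $\gamma\le\gamma_0$. Then for all small $s$,*

$$
\frac{\mathbb E\big[F(p\circ Wh,\,q\circ Ww)\,e^{s\Xi/2}\big]}{F(h,w)}=1+\frac s2\,\mathbb E\big[D_p(z)-D_q(y)+\Xi\big]+O(s^2\gamma).
$$

*The range of $s$ and the implied constant depend only on $n$ and $\gamma_0$.*

*Proof.* The random variable on the left equals $R\,e^{sY+Z}$. Here $R=F(Wh,Ww)/F(h,w)$, $Y=\frac12(D_p(z)-D_q(y)+\Xi)$, and $Z$ is the change in the logarithm of the cosine factor caused by $p$ and $q$.

We have $|Y|\le2\gamma Q$. Multiplication by $p$ or $q$ turns a vector through an angle at most $\pi\gamma Q$. The logarithm of the cosine factor has derivative $O(s^2)$ in $\theta$. Hence $|Z|\le Ks^2\gamma Q$, and

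$$
|e^{sY+Z}-1-sY|\le Ks^2\gamma\,Q^2e^{KsQ}.
$$

By Eq. (A.13), $\mathbb ER=1$. Also $\|R-1\|_{L^2}=O(s)$ uniformly in $\theta$, because $\log|z|$ and $\log|y|$ have small exponential moments of both signs. The Cauchy–Schwarz inequality gives the result. ∎

Fix an input $x$ and a sign $e$, and put

$$
h=h_\ell(x_*),\qquad w=e\,h_\ell(x)-h,\qquad r_\ell=|w|/|h|,\qquad G_\ell=\mathcal G^{(\ell)}(x_*,x_*).
$$

**Lemma 2.** *Assume Eq. (A.12). There are $\eta_0\in(0,1)$ and $s,c,K>0$ with the following property. Let $0<\eta\le\eta_0$, let $j$ be a finite stopping time, and let $e$ be $\mathcal F_j$-measurable. Put $T=\inf\{\ell\ge j:r_\ell>\eta\}$ and $\Sigma_\ell=\sum_{j\le i<\ell}G_i$. Then*

$$
\mathbb E\big[e^{c\Sigma_T};\,T<\infty\ \big|\ \mathcal F_j\big]\le K(r_j/\eta)^s, \tag{A.14}
$$

*and $r_\ell\to0$ almost surely on $\{T=\infty\}$.*

*Proof.* If $w=0$ it remains zero, so assume $w\ne0$. Write $\phi=Wh=\sqrt G\,z$ and $\Delta=Ww=r\sqrt G\,y$. Since $\sigma$ is odd, $h_+=p\circ\phi$ and $w_+=q\circ\Delta$, where

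$$
p_i=\frac{\sigma(\phi_i)}{\phi_i},\qquad q_i=\int_0^1\sigma'(\phi_i+t\Delta_i)\,dt .
$$

For $r\le1$, Lemma 1 applies with $\Xi=\Psi(G_+)-\Psi(G)$ and $\gamma=KG$. The bound on $(\log\sigma')'$ gives

$$
|\log q_i-\log\sigma'(\phi_i)|\le B|\Delta_i|(|\phi_i|+|\Delta_i|)\le KrGQ .
$$

Hence $\mathbb ED_q(y)=\hat\omega(G,\theta)+O(rG)$.

Let $M=F(h,w)\,e^{s\Psi(G)/2}$, which is comparable to $r^s$. By Eq. (A.12),

$$
\mathbb EM_+\le M\big[1-\tfrac s2(c-Kr)G+Ks^2G\big].
$$

For small $s$ and $\eta_0$, and a new constant $c$, the right side is at most $Me^{-cG}$ whenever $r\le\eta_0$. So $M_{\ell\wedge T}\,e^{c\Sigma_{\ell\wedge T}}$ is a nonnegative supermartingale for $\ell\ge j$. Fatou's lemma gives Eq. (A.14). On $\{T=\infty\}$ the supermartingale converges while $\Sigma_\ell\to\infty$, by Eq. (A.10). Hence $M_\ell\to0$. ∎

### Locking of arbitrary inputs

We first show that two inputs come near the wall at the same time.

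**Lemma 3.** *There is $g_1>0$ such that, almost surely, $\mathcal G^{(\ell)}(x_*,x_*)$ and $\mathcal G^{(\ell)}(x,x)$ are both at least $g_1$ for infinitely many $\ell$.*

*Proof.* Call the two activation vectors $h,h'$ and the two variances $G,G'$. Apply Lemma 1 to the pair $(h,h')$, with $\Xi=0$ and $\gamma=K(G+G')$. Since $cG\le\omega\le KG$, for a fixed small $s$ there are $c_0,K_0>0$ with

$$
\mathbb EF(h_+,h'_+)-F(h,h')\le F(h,h')\,(K_0G-c_0G').
$$

The same holds with the two inputs exchanged.

Suppose $G'\ge G$, and put $\varrho=\sqrt{G'/G}\ge1$. The cosine factor lies in $[\frac12,1]$. So the expected increment of $F(h,h')+F(h',h)$ is at most $(2K_0-\frac12c_0\varrho^s)G'$. We also have $PG-G\ge(C_{\rm c}-1)G-KG^2$, with $C_{\rm c}>1$.

Set $K_1=(2K_0+2)/(C_{\rm c}-1)$ and

$$
U=F(h,h')+F(h',h)-K_1(G+G').
$$

The expected increment of $U$ is at most $(-2-\frac12c_0\varrho^s+KG')\,G'$. This is at most $-G'$ if $G'$ is small or $\varrho$ is large.

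By symmetry, there is $g_1>0$ such that the expected increment is at most $-\max(G,G')$ unless $\min(G,G')\ge g_1$. The function $U$ is bounded below. So, starting from any layer, the sum of $\max(G,G')$ up to the next visit to $\{\min(G,G')\ge g_1\}$ is almost surely finite. By Eq. (A.10), that visit must occur. ∎

*Proof of Eq. (5).* At a layer given by Lemma 3, choose the sign $e$ with $e\,\mathcal G^{(\ell)}(x_*,x)\ge0$, and fix $u>0$. Two nonnegatively correlated Gaussians exceed given thresholds together at least as often as independent ones do (Slepian's inequality). So, with conditional probability at least $\mathbb P(z_1\ge u/\sqrt{g_1})^{2n}$, all coordinates of $\phi^{(\ell)}(x_*)$ and $e\,\phi^{(\ell)}(x)$ exceed $u$. On this event,

$$
r_{\ell+1}\le\frac{\sigma(\infty)}{\sigma(u)}-1,
$$

which is arbitrarily small for large $u$.

By the conditional Borel–Cantelli lemma, for every $\eta>0$ there is almost surely a layer at which $r\le\eta$ for one of the two signs. Apply Lemma 2 at the first such layer, with threshold $\eta_0$. With probability at least $1-K(\eta/\eta_0)^s$, we get $r_\ell\to0$ for that sign. Letting $\eta\to0$ proves Eq. (5). ∎

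### Correlators at distinct inputs

Almost sure convergence does not by itself give Eq. (6), because the correlators come from events of vanishing probability. We need to control locking on those events.

*Proof of Eq. (6).* For fixed $z$, the value $G_+$ is increasing in $G$. Comparing with the chain started at $\bar g$, Eq. (A.9) gives

$$
\mathbb E[\Gamma_\ell\mid\mathcal F_i]\le K(1+\ell-i)^{-1/2}\qquad(2\le i\le\ell), \tag{A.15}
$$

where we now include $x_*$ in the sum defining $\Gamma_\ell$.

Fix $0<\eta\le\eta_0$ and a layer $j$. Let $E_j$ be the event that, at layer $j$, each $x_\alpha$ has relative distance $r\le\eta$ from $x_*$ for some sign $e_\alpha$. These signs are unique because $\eta<1$. On $E_j$, let $T$ be the first later layer at which one of these distances, with the same signs, exceeds $\eta$. Put $X_j=\mathbf 1_{E_j}\prod_\alpha e_\alpha$. By Eq. (5), as $j\to\infty$,

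$$
\pi^*_j\equiv\mathbb P(E_j^c)+\mathbb P(E_j,\,T<\infty)\to0,\qquad \mathbb EX_j\to S .
$$

On $E_j\cap\{T>\ell\}$ we have $|\mathcal G^{(\ell)}(x_\alpha,x_\beta)-e_\alpha e_\beta G_\ell|\le3\eta G_\ell$. Hence

$$
|\Pi_\ell-X_jG_\ell^k|\le K\eta\,G_\ell+K\,\Gamma_\ell\,\mathbf 1_{E_j^c\cup\{T\le\ell\}} .
$$

Let $i=\lfloor\ell/2\rfloor\ge j$. The event in the last term is contained in the union of

$$
N_1=E_j^c\cup\{T\le i\}\cup\{\Sigma_i\le\log^2\ell\},\qquad N_2=E_j\cap\{T<\infty,\ \Sigma_T>\log^2\ell\}.
$$

The event $N_1$ belongs to $\mathcal F_i$, and its probability is at most $\pi^*_j+o(1)$ by Eq. (A.10). So Eq. (A.15) bounds its contribution by $K(\pi^*_j+o(1))\ell^{-1/2}$.

Applying Eq. (A.14) to each input, Markov's inequality gives $\mathbb P(N_2)\le Ke^{-c\log^2\ell}=o(\ell^{-1/2})$. Since $\Gamma_\ell$ is bounded,

$$
\limsup_{\ell\to\infty}\sqrt\ell\;\mathbb E\,|\Pi_\ell-X_jG_\ell^k|\le K(\eta+\pi^*_j).
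$$

Finally, condition on $\mathcal F_j$. Eqs. (A.9) and (A.15) and dominated convergence give

$$
\sqrt\ell\;\mathbb E[X_jG_\ell^k]\longrightarrow n^{1-k}\mathcal A_k\,\mathbb EX_j .
$$

Let $j\to\infty$ and then $\eta\to0$, and use Eq. (A.3). ∎

*Properties of $S$.* If every input occurs an even number of times, then $S=1$ because $\epsilon^2=1$. A product of an even number of signs does not depend on the reference input, so we may take $x_*=x_1$. The factor $S$ depends on the inputs only through their Gram matrix.

Suppose this matrix tends to a positive multiple of the all-ones matrix. Then all relative distances at layer $2$, taken with $e=+1$, tend to zero in probability. Lemma 2 gives $S\to1$.

On the connected cone of positive definite Gram matrices, $S$ is the integral of a fixed bounded function of the first-layer preactivations against their Gaussian density. It is therefore real analytic there. It is not identically zero, by the preceding limit, so its zero set is null. For $n_0\ge2k$, the Gram matrix of inputs with a density also has a density. Hence $S\neq0$ for almost every choice of inputs. ∎

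### Large width

In this section constants are independent of $n$, and we take $n\ge2$. The standard inequality $e^{\psi(u)}>u-\frac12$ gives

$$
1-1/C_{\rm c}<1/n,\qquad\text{and hence}\qquad C_{\rm c}<2. \tag{A.16}
$$

So $G$ lies in a fixed bounded range. For a scalar $\phi\sim N(0,G)$, write $m(G)=\mathbb E\sigma(\phi)^2$ and $\chi(G)=\mathbb E\sigma'(\phi)^2$. Since $|z|$ and $z/|z|$ are independent,

$$
\mathbb E\sum_i\frac{z_i^{2j+2}}{|z|^2}=(2j+1)!!\;\frac n{n+2j}. \tag{A.17}
$$

We have $m=G-aG^2+O(G^3)$, $m\le G(1-cG)$ and $\operatorname{Var}\sigma(\phi)^2=2G^2+O(G^3)$. Expanding the $k$th moment of an empirical mean in central moments,

$$
PG^k=C_{\rm c}^k\Big[m^k+\binom k2\frac{m^{k-2}\operatorname{Var}\sigma(\phi)^2}{n}+O\Big(\frac{G^k}{n^2}\Big)\Big].
$$

With Eq. (3), this yields

$$
PG^k-G^k=G^k\Big[\frac{k^2}n-kaG+O\Big(\frac1{n^2}+\frac Gn+G^2\Big)\Big],\qquad PG^k-G^k\le G^k\Big(\frac Kn-cG\Big). \tag{A.18}
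$$

*Proof of Eq. (7).* Put $\nu_k=\nu(G^k)$ and integrate Eq. (A.18) against the invariant measure $\nu$. The inequality gives $\nu_{k+1}\le K_k\nu_k/n$. The equality then gives

$$
\nu_{k+1}=\frac k{an}\,\nu_k\,\big(1+O(1/n)\big).
$$

By Eqs. (A.11) and (A.17), $\omega=\frac{an}{n+2}G+O(G^2)$. So the normalization $\nu(\omega)=1$ gives $a\nu_1=1+O(1/n)$. Since $v=2/n+O(n^{-2})$, Eq. (7) follows from Eq. (4). ∎

To verify the contraction condition we use a bound that holds at every width and every angle:

$$
\hat\omega(G,\theta)\ge-\log\chi(G). \tag{A.19}
$$

To prove it, write $\mathbb E[\sigma'(\sqrt Gz_i)^2\mid y]=f(y_i)$. The function $f$ is even and nonincreasing in $|y_i|$, because Gaussian convolution preserves symmetric unimodality. With the other coordinates fixed, $y_i^2/|y|^2$ is nondecreasing in $|y_i|$. Chebyshev's association inequality therefore gives $\mathbb E\sum_if(y_i)\,y_i^2/|y|^2\le\chi$. Jensen's inequality then gives Eq. (A.19).

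*Proof of Eq. (A.12) for large $n$.* Write $\sigma(u)=u-\frac a6u^3+bu^5+O(u^7)$. Taylor expansion and Eq. (A.17) give

$$
\bar\omega=\frac{an}{n+2}G-\Big(30b-\frac{5a^2}{12}\Big)G^2+O\Big(\frac{G^2}n+G^3\Big),
$$

$$
\log\chi=-aG+\Big(30b+\frac{a^2}4\Big)G^2+O(G^3).
$$

The coefficient $b$ cancels in the sum. Using Eq. (A.18) with $k=1$,

$$
\bar\omega+\log\chi+a(PG-G)=-\frac anG-\frac{a^2}3G^2+O\Big(\frac G{n^2}+\frac{G^2}n+G^3\Big).
$$

Take $\Psi=aG+K_*G^2$. By Eq. (A.18) with $k=2$, the second term of $\Psi$ adds at most $K_*(KG^2/n-cG^3)$. Choose $K_*$, independent of $n$, large enough to absorb the $O(G^3)$ error. For all large $n$ the total is then at most $-aG/(2n)$. Eqs. (A.11) and (A.19) give Eq. (A.12). ∎

### The contraction condition for tanh at every width

*The case $n=1$.* Take $\Psi=0$. Then

$$
\omega-\hat\omega=2\,\mathbb E\log\frac{\phi\,\sigma'(\phi)}{\sigma(\phi)} .
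$$

The logarithm is nonpositive everywhere and equals $-\frac a3\phi^2+O(\phi^4)$ near zero. So the expectation is at most $-cG$.

*The case $n\ge2$.* Now $G\le C_{\rm c}<2$. We use the lowest Padé bound for Stieltjes functions. Let $\mathscr S$ be the class of functions

$$
f(G)=\int\frac{\mathsf m(dt)}{1+Gt},
$$

where $\mathsf m$ is a finite positive measure on $[0,\infty)$ with all moments. If $f\in\mathscr S$ has the expansion $c_0-c_1G+\cdots$, then $(c_0-f)/G\in\mathscr S$. Jensen's inequality also gives

$$
f(G)\ge\frac{c_0}{1+(c_1/c_0)G}. \tag{A.20}
$$

Three functions belong to $\mathscr S$: $\chi$, $1-m$ and $\bar\omega/G$.

For the first two, the product formula for $\cosh$ gives $\operatorname{sech}^ju=\mathbb Ee^{-\Theta u^2/2}$, where $\Theta$ is a sum of independent gamma variables and has all moments. Therefore

$$
\mathbb E\operatorname{sech}^j\phi=\mathbb E(1+G\Theta)^{-1/2}=\mathbb E\,\frac1\pi\int_0^\pi\frac{d\alpha}{1+G\Theta\sin^2\alpha}.
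$$

The choices $j=4$ and $j=2$ give $\chi$ and $1-m$.

For the third, the product formulas for $\cosh$ and $\sinh$ give

$$
\log(u\coth u)=\int_{\mathcal J}\frac{u^2\,dt}{1+tu^2},\qquad \mathcal J=\bigcup_{i\ge1}\Big[\frac1{i^2\pi^2},\ \frac1{(i-\frac12)^2\pi^2}\Big].
$$

Inserting this in the definition of $\bar\omega$ shows that $\bar\omega/G\in\mathscr S$.

Next we need the Taylor coefficients. Using $2\log(u\coth u)=\frac23u^2-\frac7{45}u^4+\frac{124}{2835}u^6+\cdots$ and Eq. (A.17),

$$
\chi=1-2G+7G^2+\cdots,\qquad 1-m=1-G+2G^2-\tfrac{17}3G^3+\cdots,
$$

$$
\frac{\bar\omega}G=\frac{2n}{n+2}-\frac{7n}{3(n+4)}G+\frac{124\,n}{27(n+6)}G^2+\cdots .
$$

Apply Eq. (A.20) to $(1-\chi)/G$, to $(G-m)/G^2$, and to $\big(\frac{2n}{n+2}G-\bar\omega\big)/G^2$. In the last case $c_0\ge\frac79$ and $c_1/c_0<2$ for all $n\ge2$. We obtain

$$
\chi\le\frac{2+3G}{2+7G},\qquad G-m\ge\frac{12G^2}{6+17G},\qquad \bar\omega\le\frac{2n}{n+2}G-\frac{7G^2}{9+18G}.
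$$

Since $\log(\beta/\alpha)\ge2(\beta-\alpha)/(\alpha+\beta)$ for $\beta\ge\alpha>0$, the first bound implies

$$
\log\chi\le-\frac{4G}{2+5G}=-2G+\frac{10G^2}{2+5G}.
$$

Now take $\Psi=\frac{34}{15}\,G/C_{\rm c}$, so that

$$
P\Psi-\Psi=\tfrac{34}{15}\big[(1-1/C_{\rm c})G-(G-m)\big].
$$

By Eqs. (A.11) and (A.19) and the bounds above, the left side of Eq. (A.12) is at most

$$
\Big[\frac{34}{15}\Big(1-\frac1{C_{\rm c}}\Big)-\frac4{n+2}\Big]G+\Big[\frac{10}{2+5G}-\frac7{9+18G}-\frac{136}{5(6+17G)}\Big]G^2 .
$$

The second bracket equals

$$
-\frac{168+206G-85G^2}{5(2+5G)(9+18G)(6+17G)},
$$

which is negative for $0\le G\le2$.

The first bracket is strictly negative. For $n\ge3$ this follows from Eq. (A.16), since $\frac{34}{15n}<\frac4{n+2}$. For $n=2$ we have $1-1/C_{\rm c}=1-e^{-\gamma_{\rm E}}<0.44<\frac{15}{34}$, where $\gamma_{\rm E}$ is Euler's constant.

This establishes Eq. (A.12) for tanh at every width and completes the proof of Theorem 2. ∎
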